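# Nearly exact bounds for the Gaussian rank of a graph in terms of its weak Gaussian rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graphical Gaussian model, the weak Gaussian rank is the number of observations needed for the maximum likelihood estimator to exist almost surely. The Gaussian rank is the number needed for it to exist at every sample in general position. We prove that, for all sufficiently large $n$, the largest Gaussian rank of a graph with weak Gaussian rank at most $n$ lies between $\lceil n(n+1)/4\rceil+2$ and $\lfloor n(n+1)/4\rfloor+3$. These numbers coincide if $n\equiv1,2\pmod 4$ and differ by one otherwise. Earlier bounds differed by a factor of about $12$. With the same precision, we find the minimum degree that forces a nontrivial globally rigid subgraph in high dimension.

## 1 Introduction

How many observations does the maximum likelihood estimator (MLE) need in the graphical Gaussian model of a graph $G$? Ben-David [1] named this question after Dempster and Lauritzen and gave it two precise forms.

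**D&L problem (I).** Find the least $n$ such that the MLE based on $n$ observations exists with probability one.

**D&L problem (II).** Find the least $n$ such that the MLE based on $n$ observations exists whenever all $n\times n$ principal minors of the sample covariance matrix are nonzero.

The first number is the *weak Gaussian rank* $r_w(G)$, also called the maximum likelihood threshold [6]. The second is the *Gaussian rank* $r(G)$. The main theorem of [1] is
$$\kappa^*(G)+1\le r(G)\le\delta^*(G)+1,\tag{1.1}$$
where $\kappa^*(G)$ and $\delta^*(G)$ are the largest connectivity and the largest minimum degree of a subgraph of $G$. Since $r_w\le r$, the upper bound also applies to problem (I). The lower bound does not. To measure how much of it survives, we study
$$R(n)=\max\{r(G): r_w(G)\le n\}.$$
Throughout, $N=n(n+1)/2$. The closest earlier results are the following.

* **(R1)** Blekherman and Sinn [3] computed $r_w$ for complete bipartite graphs and observed that it can be far below $r$. For large $n$, the best of these graphs give $R(n)\ge\lfloor N/2\rfloor+1$.
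* **(R2)** Bernstein et al. [2, Theorem 1.18] proved that $r_w(G)>n$ if $G$ has a subgraph on at least $n+1$ vertices that is globally rigid in $\mathbb R^{n-1}$.
* **(R3)** Villányi [14] proved that $n(n-1)$-connected graphs are globally rigid in $\mathbb R^{n-1}$.
* **(R4)** Krone [9] proved that minimum degree $3k-1$ forces a $(k+1)$-connected subgraph.

Together with (1.1), the last three give $R(n)<3n(n-1)$ for $n\ge2$. This is the best upper bound we can assemble from the literature, and it is about $12$ times the lower bound in (R1). We reduce the gap to at most one observation.

**Theorem 1.1.** *There is an $n_0$ such that for all $n\ge n_0$,*
$$\lceil N/2\rceil+2\le R(n)\le\lfloor N/2\rfloor+3.$$
*In particular, $R(n)=(n^2+n+10)/4$ if $n\ge n_0$ and $n\equiv1,2\pmod4$.*

Thus complete bipartite graphs are not extremal for large $n$. By (1.1) and (R2), Theorem 1.1 follows from the next statement.

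**Theorem 1.2.** *For all sufficiently large $n$:*

*(a) every graph of minimum degree at least $\lfloor N/2\rfloor+3$ has a subgraph on at least $n+1$ vertices that is globally rigid in $\mathbb R^{n-1}$;*

*(b) some $(\lceil N/2\rceil+1)$-connected graph has weak Gaussian rank at most $n$, and hence has no such subgraph.*

For $n\equiv0,3\pmod4$ we do not decide between the two possible values of $R(n)$. We do not compute $n_0$.

Villányi's proof gains one independent constraint at a vertex whose neighborhood is flexible. Our main tool, Lemma 2.2, gains many constraints at a vertex, at the price of a small increase in dimension.

Section 2 collects notation and tools. Section 3 introduces the bodies of a graph and proves their basic properties. Section 4 proves the upper and lower bounds, and Section 5 gives applications. Two algebraic arguments are deferred to the appendices.

## 2 Preliminaries

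### 2.1 Graph theoretical notation

As in [1], every vertex of $G=(V,E)$ carries a loop. Auxiliary graphs may lack loops. The neighborhood $\mathrm{ne}(v)$ and the degree of $v$ ignore the loop. For $P,Q\subseteq V$, put $K(P,Q)=\{uv:u\in P,\ v\in Q\}$. This set contains the loops at $P\cap Q$ and no others. The graph $G[P,Q]$ has vertex set $P\cup Q$ and edge set $E\cap K(P,Q)$.

### 2.2 Motions and stresses

Let $H$ be a graph and let $X\in\mathbb R^{V(H)\times a}$ have rows $x_v$. A *motion* of $H$ at $X$ is a map $m:V(H)\to\mathbb R^a$ with
$$\langle m_u,x_v\rangle+\langle x_u,m_v\rangle=0\qquad(uv\in E(H)).\tag{2.1}$$
A *stress* is a symmetric matrix $\Omega$, supported on $E(H)$, with $\Omega X=0$. Stresses correspond to linear dependencies among the equations (2.1).

We give each vertex an infinite sequence of real coordinates, all algebraically independent over $\mathbb Q$. The phrase *in dimension $a$* means that $x_v$ consists of the first $a$ of them. Let $C(Y)$ be the space of vectors $\omega$ supported in $Y$ with $\sum_u\omega_ux_u=0$. In dimension $a$ we have $\dim C(Y)=\max(|Y|-a,0)$.

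We use the following known results.

* **(F1)** [2, Lemma 3.9] The MLE for the observations in the columns of $X$ exists if and only if $G$ has no nonzero positive semidefinite stress at $X$.
* **(F2)** (Coning [15]; see also [6].) A graph with all loops and at least $a$ vertices is rigid in $\mathbb R^{a-1}$ if and only if every motion in dimension $a$ has the form $m_v=Ax_v$ with $A$ skew-symmetric. By semicontinuity of rank, it suffices to verify the latter property at one $X$ of rank $a$.
* **(F3)** [12, Theorem 4.3 and Lemma 4.1] A graph $H$ is globally rigid in $\mathbb R^k$ if $H-v$ is rigid in $\mathbb R^k$ for every $v$. The same conclusion holds if, for one vertex $v$ of degree greater than $k$, the graph $H-v$ is rigid in $\mathbb R^k$ and becomes globally rigid in $\mathbb R^k$ when $\mathrm{ne}(v)$ is made a clique.
* **(F4)** [16] Given sets $Q_i$, consider in dimension $d$ the equations
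$$z_u=\langle y_i,x_u\rangle\qquad(u\in Q_i)\tag{2.2}$$
in unknowns $z_u\in\mathbb R$ and $y_i\in\mathbb R^d$. A set of these equations is independent if and only if each nonempty subset, involving $p'$ vertices and $k'$ indices, has at most $p'+dk'-d$ members. (Dividing by the last coordinate of $x_u$ gives the affine form in [16].)

### 2.3 Linear sets

Fix $d\ge2$. A set $Q$ of at least $d$ vertices is *linear* for $H$ if, for each motion $m$ in dimension $d$, there is a matrix $A_Q$ with $m_u=A_Qx_u$ on $Q$. This matrix is determined by $m$. Two linear sets sharing $d$ vertices have a linear union. A *cluster* is a maximal linear set. Distinct clusters share fewer than $d$ vertices, and their matrices differ for some motion.

**Lemma 2.1.** *Let $Q_1,\dots,Q_k$ be distinct clusters, with $k\ge1$, and put $\pi=\sum|Q_i|-|\bigcup Q_i|$. In every dimension $a\ge d$, the spaces $C(Q_i)$ are independent and the space*
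$$\mathcal Z=\{(y_i)\in(\mathbb R^a)^k:\langle y_i-y_j,x_u\rangle=0\text{ whenever }u\in Q_i\cap Q_j\}$$
*has dimension $ak-\pi$. Moreover, $\pi\le d(k-1)$.*

*Proof.* Suppose that the equations (2.2) are dependent in dimension $d$. Take a minimal dependent subset, involving $p'$ vertices and $k'$ indices. By (F4) it has more than $p'+dk'-d$ members. Hence $k'\ge2$ and its rank is at least $p'+dk'-d$. Its only solutions are therefore those in which the $k'$ vectors $y_i$ are equal. Applying this to each coordinate of a motion shows that two clusters always have the same matrix, a contradiction.

So the equations are independent in dimension $d$, and hence in every larger dimension. This gives the first two assertions. For the last, take $a=d$ and note that $\mathcal Z$ contains the constant tuples. ∎

Let $\mathcal W(X)\subseteq\mathbb R^{V(H)}$ be the span of the columns of $X$ and the coordinate functions of all motions of $H$ at $X$.

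**Lemma 2.2.** *Let $s\ge1$ and $D=d+s$, and let $X$ be the configuration in dimension $D$.*

*(a) Every row of a stress at $X$ is orthogonal to $\mathcal W(X)$.*

*(b) Let $\omega\ne0$ be orthogonal to $\mathcal W(X)$, and suppose that its support $Y$ has at most $D+s$ elements. Then $|Y|>D$, and $Y$ is linear in dimension $d$.*

Part (a) goes back to Connelly [5]. Both parts are proved in Appendix A.

## 3 The bodies of a graph

### 3.1 Bodies and global rigidity

A pair $(P,Q)$ of vertex sets, each of size at least $d$, is a *$d$-body* of $G$ if every motion of $G[P,Q]$ in dimension $d$ has the form
$$m_u=Ax_u\quad(u\in Q),\qquad m_v=-A^\top x_v\quad(v\in P).\tag{3.1}$$
For disjoint sets this is bipartite rigidity in the sense of [8, 11]. We allow the sets to overlap.

If $(P,Q)$ is a $d$-body, then so are:

* $(Q,P)$;
* $(P\cup\{v\},Q)$, whenever $v$ has $d$ neighbors in $Q$;
* $(P\cup P',Q\cup Q')$, whenever $(P',Q')$ is a $d$-body and $|Q\cap Q'|\ge d$.

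The first is immediate, and the others hold because any $d$ of the vectors $x_u$ form a basis. Padding motions with zeros shows that a $d'$-body is a $d$-body for $d'\ge d$.

A *side* is either member of an inclusion-maximal $d$-body. By the rules above, a side $S$ has a unique *partner* $S^*$, distinct sides share fewer than $d$ vertices, and a vertex with $d$ neighbors in $S$ belongs to $S^*$.

**Proposition 3.1.** *Let $n\ge2$ and let $(P,Q)$ be an $(n+1)$-body. If $|P\cap Q|>n$ or $|P|+|Q|>N$, then $H=G[P\cup Q]$ is globally rigid in $\mathbb R^{n-1}$.*

*Proof.* Work in dimension $n+1$. We first claim that $H-v$ is rigid in $\mathbb R^{n-1}$ if zero is the only symmetric matrix $B$ with
$$Bx_u=0\quad(u\in(P\cap Q)\cup\{v\}),\qquad x_u^\top Bx_u=0\quad(u\in P\cup Q).\tag{3.2}$$
Let $x'_u$ be the projection of $x_u$ onto $x_v^\perp\cong\mathbb R^n$, and let $m$ be a motion of $H-v$ at $x'$. Setting $m_v=0$ gives a motion of $H$ at $x$, so (3.1) holds. By symmetry we may assume $v\in Q$. Then $Ax_v=0$. Also $A^\top x_v=0$, since $Ax_u\perp x_v$ for all $u\in Q$. Thus $B=A+A^\top$ satisfies (3.2), the second condition coming from the loops. So $A$ is skew-symmetric and $m_u=Ax'_u$. The claim follows from (F2).

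If $|P\cap Q|>n$, the claim applies to every $v$, and (F3) finishes the proof. This recovers a known observation of Jordán: a graph on at least $n+1$ vertices that is rigid in $\mathbb R^n$ is globally rigid in $\mathbb R^{n-1}$.

Now let $t=|P\cap Q|\le n$ and choose $v\in P\setminus Q$. If $t=n$, then (3.2) forces $B=0$. If $t<n$, then $B$ induces a quadratic form on a quotient space of dimension $n-t$. It vanishes at $|P\cup Q|-t-1\ge N-2t$ generic points. Since
$$N-\binom{n-t+1}2=n+(n-1)+\dots+(n-t+1)\ge2t,$$
again $B=0$. So $H-v$ is rigid in $\mathbb R^{n-1}$.

The vertex $v$ has at least $n+1$ neighbors in $Q$, as otherwise it could move alone in $G[P,Q]$. Form $H'$ from $H-v$ by making $\mathrm{ne}_H(v)$ a clique. On this clique, a motion of $H'$ in dimension $n+1$ is given by a skew-symmetric matrix $A_0$. It extends to $H$ by $m_v=A_0x_v$, and then (3.1) holds with $A=A_0$. Hence $H'$ is rigid in $\mathbb R^n$, and so globally rigid in $\mathbb R^{n-1}$. Apply (F3). ∎

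### 3.2 Edges outside the bodies

For $D=d+s$ with $s\ge1$, write $\mu(Y)=\max(|Y|-D,0)$.

**Proposition 3.2.** *Let $L,O\subseteq V$ be disjoint. For each $v\in O$, let $Y_v\subseteq\mathrm{ne}(v)\cap L$ have at most $D+s$ elements and meet every side in at most $D$ elements. Then*
$$\sum_{v\in O}\mu(Y_v)\le D\Big(\mu(L)-\sum_{S\text{ a side}}\mu(S\cap L)\Big).$$

*Proof.* We use induction on $|L|$. If $|L|\le D$ or $L$ lies in a side, both expressions vanish. Assume that neither happens.

To *anchor* a set, join it completely to $D$ new loopless vertices. In dimension $d$, the new edges impose on the set exactly the condition that $m_u$ be a linear function of $x_u$. Let $\mathcal S$ consist of the sides that meet $L$ in at least $d$ vertices. Start with the loopless graph on $L\cup O$ with edges $vu$ for $u\in Y_v$, and anchor $S\cap L$ for each $S\in\mathcal S$. Call the result $H$.

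We claim that $L$ is not linear for $H$. Suppose it is, and put
$$Q=L\cup\bigcup_{S\in\mathcal S}S,\qquad P=\{v\in O:|Y_v|\ge d\}\cup\bigcup_{S\in\mathcal S}S^*.$$
Let $m$ be a motion of $G[P,Q]$. Its restriction to $L$ extends to a motion of $H$: it is linear on each anchored set, and the equations at a vertex with $|Y_v|<d$ are always solvable. So $m_u=Ax_u$ on $L$, and this forces (3.1) on $P\cup Q$.

If $|P|<d$, then $\mathcal S$ is empty, and one vertex of $L$ can move alone in a direction orthogonal to all $x_v$ with $v\in P$. This contradicts linearity. Hence $(P,Q)$ is a body, and $L$ lies in a side. This contradiction proves the claim.

Let $\mathcal Q$ consist of those intersections of $L$ with clusters of $H$ that have more than $D$ elements. They are proper subsets of $L$. Anchor each of them, obtaining $H'$. This does not change which subsets of $L$ are linear. Delete at most $\sum_{Q\in\mathcal Q}\mu(Y_v\cap Q)$ elements from $Y_v$, so that the remaining set $Y'_v$ meets each $Q\in\mathcal Q$ in at most $D$ elements.

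In dimension $D$, consider the subspaces $C(Y'_v)\otimes x_v$ and $C(Q)\otimes\mathbb R^D$ of $C(L)\otimes\mathbb R^D$. The anchors of each $Q$ form a basis of $\mathbb R^D$. A linear relation among these subspaces is therefore a stress of $H'$ whose row at $v\in O$ lies in $C(Y'_v)$. By Lemma 2.2, the support of a nonzero such row is linear and has more than $D$ elements. It then lies in a member of $\mathcal Q$, contrary to the choice of $Y'_v$. So these rows vanish, and by Lemma 2.1 the relation is trivial. Comparing dimensions gives
$$\sum_v\mu(Y'_v)\le D\Big(\mu(L)-\sum_{Q\in\mathcal Q}\mu(Q)\Big).$$
Add the induction hypothesis for each $Q\in\mathcal Q$, applied to the sets $Y_v\cap Q$. The result follows because $\mu(Y_v)\le\mu(Y'_v)+\sum_Q\mu(Y_v\cap Q)$, and each set $S\cap L$ of size greater than $D$ lies in some $Q$. ∎

Fix an integer $\sigma\ge d$. A side $S$ is *big* if $|S|,|S^*|\ge\sigma$. A non-loop edge is *uncovered* if it lies in no $K(S,S^*)$ with $S$ big.

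**Corollary 3.3.** *Every $T\subseteq V$ spans at most $100\sigma|T|$ uncovered edges.*

*Proof.* Otherwise there is a nonempty $T'\subseteq T$ within which every vertex has more than $100\sigma$ uncovered edges. Put each vertex of $T'$ into $L$ independently with probability $1/4$. Let $O$ consist of the vertices of $T'\setminus L$ with at least $3\sigma$ uncovered edges into $L$. Chebyshev's inequality gives $\mathbb E|O|\ge\frac34\cdot\frac9{10}|T'|>2\,\mathbb E|L|$. Fix an outcome with $|O|>2|L|$, and let $Y_v$ be the ends of $3\sigma$ such edges at $v$.

Apply Proposition 3.2 with both $d$ and $s$ replaced by $\sigma$. Its hypothesis holds: if $Y_v$ met a side of a $\sigma$-body in more than $2\sigma$ vertices, then $v$ would lie in the partner, and those edges would lie in a maximal $d$-body with big sides. We obtain $\sigma|O|\le2\sigma|L|$, a contradiction. ∎

## 4 The proof of Theorem 1.2

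### 4.1 The upper bound

Let $n$ be large, and suppose that $G$ has no subgraph on at least $n+1$ vertices that is globally rigid in $\mathbb R^{n-1}$. Put
$$d=n+1,\quad c=\lceil n^{2/3}\rceil,\quad s=\lceil n^{3/4}\rceil,\quad\sigma=\lceil n^{3/2}\rceil,\quad D=d+s,\quad\Lambda=D+1+\frac{(c+4)D}{s}.$$
Then $2(c+1)\le s$ and $\sigma>D$, and both $D$ and $\Lambda$ are $(1+o(1))n$. All asymptotic estimates are uniform in $G$. By Proposition 3.1, every side satisfies
$$S\ne S^*,\qquad|S|+|S^*|\le N.\tag{4.1}$$
Define
$$\varphi(U)=\mu(U)-\sum_{S\text{ big}}\mu(S\cap U).$$
Proposition 3.2 with $O=\emptyset$ shows that $\varphi\ge0$.

Call $v$ *regular* if it lies in exactly one big side and has at least $D$ neighbors in the partner $S_v$ of that side. In particular $v\notin S_v$. For regular $v$, fix a set $B_v$ of $D$ neighbors in $S_v$, and a set $J_v\subseteq\mathrm{ne}(v)\setminus S_v$ of size $\min(c,|\mathrm{ne}(v)\setminus S_v|)$.

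Call $U\subseteq V$ *closed* if $S\cup S^*\subseteq U$ for every side $S$ with $|S\cap U|\ge d$. The next lemma is the key step.

**Lemma 4.1.** *For every closed set $U$,*
$$\sum_{v\text{ regular},\ S_v\subseteq U}\big(2+|J_v\cap U|\big)\le\Lambda\,\varphi(U).$$

*Proof.* We use induction on $|U|$, and may assume that $U$ contains a big side. Let $\mathcal Q$ be the family of clusters of $G[U]$ that contain a big side. If $Q\in\mathcal Q$ contains the big side $S$, let $Q^*$ be the cluster containing $S^*$. Then $A_{Q^*}=-A_Q^\top$ for every motion, so $Q\mapsto Q^*$ is a well-defined involution.

If $Q=Q^*$, then $Q$ is closed. Indeed, a side meeting $Q$ in $d$ vertices lies in $U$ with its partner, and both have the matrix $A_Q$. Also $U\notin\mathcal Q$, since otherwise $(U,U)$ would be a body, contrary to Proposition 3.1.

Put
$$k=|\mathcal Q|,\quad U_1=\bigcup\mathcal Q,\quad f=|U\setminus U_1|,\quad\pi=\sum_Q|Q|-|U_1|,\quad g=D(k-1)-\pi.$$
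By Lemma 2.1, $g\ge s(k-1)$ and $\pi\le Dg/s$. A big side inside $U$ lies in one member of $\mathcal Q$ and meets the others in fewer than $d$ vertices. Hence
$$\varphi(U)=f+g+\sum_{Q\in\mathcal Q}\varphi(Q).\tag{4.2}$$

For $v$ in the sum, let $Q(v)$ be the cluster containing $S_v$. Then $v\in Q(v)^*$. Discard those $v$ that lie in two members of $\mathcal Q$. They contribute at most
$$(c+2)\pi\le(c+2)Dg/s.\tag{4.3}$$
Let $O$ be the set of remaining vertices of the sum. Each $v\in O$ puts weight $2$ on the pair $(v,v)$ and weight $1$ on $(v,u)$ for $u\in J_v\cap U$. A weighted pair $(v,u)$ is *inner* if $u\in Q(v)$, and *outer* otherwise.

*Inner pairs.* For each $Q\in\mathcal Q$, the inner pairs with $Q(v)=Q$ weigh at most $\Lambda\varphi(Q)$. If $Q=Q^*$, this is the induction hypothesis. If $Q\ne Q^*$, the vertices $v$ in question lie outside $Q$, and we apply Proposition 3.2 with $L=Q$ and $Y_v=B_v\cup(J_v\cap Q)$. This is permitted because $Y_v$ meets $S_v$ in $D$ vertices and any other side in fewer than $d+c\le D$.

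*Outer pairs.* Let $E_0=\bigcup_QK(Q,Q^*)$, and let $E_1$ consist of the edges and loops underlying outer pairs. The edges of $E_0$ at $v\in O$ are exactly those joining $v$ to $Q(v)$, so $E_0\cap E_1=\emptyset$. The graph $H=G[U]+E_0$ has the same motions as $G[U]$ in dimension $d$.

Now work in dimension $D$. Every member of $\mathcal Q$ has more than $D$ vertices. So the motions of $(U_1,E_0)$ are the tuples of matrices $(A_Q)$ with
$$A_{Q^*}=-A_Q^\top,\qquad A_Qx_u=A_{Q'}x_u\quad(u\in Q\cap Q').\tag{4.4}$$

We claim that every stress $\Omega$ supported on $E_0\cup E_1$ vanishes on $E_1$. Otherwise, let $E'$ be its support in $E_1$, and let $O'$ be the set of vertices of $O$ incident with $E'$. Then $|E'|\le(c+1)|O'|$, so some $v\in O'$ meets at most $2(c+1)\le s$ edges of $E'$. Thus the row of $\Omega$ at $v$ has between $1$ and $s$ nonzero entries outside $Q(v)$.

This row is orthogonal to the space $\mathcal W(X)$ of $H$, by Lemma 2.2(a). So is $C(Q(v))$, by (4.4). Subtract an element of $C(Q(v))$ to clear the row on $Q(v)\setminus B_v$. By Lemma 2.2(b), the support $Y$ of the resulting vector is linear and has more than $D$ elements. It shares more than $D-s=d$ elements with the cluster $Q(v)$, so $Y\subseteq Q(v)$. This contradiction proves the claim.

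The equations of $E_1$ are therefore independent modulo those of $E_0$. Write $M+\binom D2$ for the dimension of the solution space of (4.4), and let $E_2$ be the set of edges of $E_1$ inside $U_1$. Skew-symmetric motions satisfy every equation, so
$$|E_1|\le M+Df,\qquad|E_2|\le M.$$
An edge of $E_2$ carries outer weight at most $2$, and any other edge of $E_1$ carries weight $1$. The outer pairs thus weigh at most $2M+Df$.

If $k=1$, then $M=g=0$. If $k\ge2$, then $g\ge s$, and Lemma B.1 together with Lemma 2.1 gives
$$2M\le(D+1)(Dk-\pi)-D(D-1)=(D+1)g+2D\le\Big(D+1+\frac{2D}s\Big)g.$$
Adding (4.3) and the inner and outer weights, we get at most $\Lambda g+Df+\Lambda\sum_Q\varphi(Q)$. Now use (4.2). ∎

*Proof of Theorem 1.2(a).* Suppose in addition that $G$ has minimum degree at least $\delta=\lfloor N/2\rfloor+3$. Note that $2\delta\ge N+5$. Let $k$ now be the number of big sides. By Corollary 3.3, $k>0$. Define
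$$w=\sum_{S\text{ big}}\ \sum_{v\in S}\Big(2+\min\big(c,|\mathrm{ne}(v)\setminus S^*|\big)\Big).$$
We estimate $w$ in two ways.

Consider big partners with $|S|\le|S^*|$. If $|S|\le\delta-c$, the vertices of $S^*$ contribute at least $\sigma c\ge3n^2$. Otherwise both sides have more than $\delta-c$ vertices. By (4.1), the pair then contributes at least
$$|S|\big(2+\max(\delta-|S^*|,0)\big)+|S^*|\big(2+\max(\delta-|S|,0)\big)\ge|S|(4+2\delta-N)\ge9(\delta-c).$$
There are $k/2$ pairs, so
$$w\ge\big(\tfrac98-o(1)\big)n^2k.\tag{4.5}$$

For the opposite estimate, put $\pi=\sum|S|-|\bigcup S|$, with $S$ running over the big sides. Let $F_0$ be the set of vertices in no big side, and let $F\supseteq F_0$ be the set of non-regular vertices in at most one. Then $\varphi(V)=|F_0|+D(k-1)-\pi$. Vertices in several big sides account for at most $2\pi$ terms of $w$. Since $4(c+2)\le\Lambda$, Lemma 4.1 with $U=V$ yields
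$$w\le\Lambda\varphi(V)+(c+2)\big(2\pi+|F\setminus F_0|\big)\le\Lambda\big(|F|+Dk-\pi/2\big).\tag{4.6}$$

It remains to bound $|F|$. Let $T$ consist of the non-regular vertices and the regular vertices with $|J_v|=c$. Then $|T|\le|F|+\pi+w/c$. At most $w$ uncovered edges have an end outside $T$, while each vertex of $F$ meets at least $\delta-D$ uncovered edges. By Corollary 3.3,
$$(\delta-D)|F|\le2w+200\sigma\big(|F|+\pi+w/c\big).$$
As $\delta-D-200\sigma\ge n^2/5$, this gives $\Lambda|F|\le O(n^{1/2})\pi+O(n^{-1/6})w$. In (4.6), the first of these terms is absorbed by $-\Lambda\pi/2$. Therefore
$$w\le(1+o(1))\Lambda Dk=(1+o(1))n^2k,$$
which contradicts (4.5) for large $n$. ∎

### 4.2 The lower bound

We join dense pieces by a few edges per vertex, in the spirit of Lovász and Yemini [10]. The specialization to coordinate vectors is a familiar device from body-bar rigidity (compare [13]). The treatment of a single piece follows [3, 4].

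*Proof of Theorem 1.2(b).* Put $a=\lfloor N/2\rfloor$, $b=\lceil N/2\rceil$ and $q=\lfloor a/2\rfloor$. Take five disjoint copies of $K_{a,b}$, indexed by $t\in\mathbb Z_5$, with parts $P_t,Q_t$ of sizes $a,b$. For each $t$, add $q$ paths of *type* $t$, whose four vertices lie in
$$P_t,\quad Q_{t+1},\quad Q_{t+2},\quad P_{t+3}$$
in this order. Choose all $5q$ paths vertex-disjoint. Each copy has $N-4q\le3$ unused vertices. Cover them by disjoint $5$-cycles that visit the copies in cyclic order. Call the added edges *links* and the resulting graph $G$. Each vertex of $P_t$ meets at least one link, and each vertex of $Q_t$ meets two.

*Connectivity.* Delete a set $Z$ of at most $b$ vertices. Consecutive copies are joined by a matching of $3q>b$ links, so a link between them survives. If $Z$ contains no whole part, each copy stays connected, and hence so does $G$.

If $Z$ contains a part of copy $t$, it has at most one further vertex, and the other four copies remain in one component. Either $Z=Q_t$, and each vertex of $P_t$ keeps a link, or $Z\supseteq P_t$, and each surviving vertex of $Q_t$ keeps one of its two links. Thus $G$ is $(b+1)$-connected.

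*Stresses on links.* Let $\Omega$ be a stress at $X\in\mathbb R^{V\times n}$. Take the wedge product of $x_v$ with $\sum_u\Omega_{vu}x_u=0$, and sum over the vertices of one copy. The edges inside the copy cancel, leaving
$$\sum_{vu\text{ a link},\ v\in P_t\cup Q_t}\Omega_{vu}\,x_v\wedge x_u=0\qquad(t\in\mathbb Z_5).\tag{4.7}$$
We exhibit one $X$ at which this system in the link entries has only the zero solution. The same then holds for almost every $X$.

Group the paths into $h=\lceil5q/4\rceil$ bundles, each with at most four paths, of distinct types. Let $n'\in\{n-16,n-15\}$ be odd. For large $n$,
$$3h=\big(\tfrac{15}{32}+o(1)\big)n^2<\binom{n'}2.$$
So an Euler tour of $K_{n'}$ contains $h$ edge-disjoint trails $i_0i_1i_2i_3$. Assign one trail to each bundle, and place the vertices of every path of that bundle at the coordinate vectors $e_{i_0},\dots,e_{i_3}$. Place the at most $15$ cycle vertices at distinct coordinate vectors with indices above $n'$.

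Each link now has $x_v\wedge x_u=\pm e_i\wedge e_j$ for some $i<j$. The links with a given pair $(i,j)$ project to at most four edges of the pentagon on $\mathbb Z_5$, all distinct. These form a forest, so (4.7) forces their entries to vanish, one leaf at a time.

*Stresses on a copy.* For almost every $X$, then, every stress splits into stresses of the five copies. The equilibrium equations on one copy give
$$\sum_{v\in P_t}\Omega_{vv}x_vx_v^\top=-\sum_{v\in P_t,\ u\in Q_t}\Omega_{vu}x_vx_u^\top=\sum_{u\in Q_t}\Omega_{uu}x_ux_u^\top.$$
The $N$ matrices $x_vx_v^\top$ of a copy are almost surely independent, so $\Omega$ has zero diagonal. A positive semidefinite stress must therefore vanish, and (F1) gives $r_w(G)\le n$. ∎

## 5 Some applications

### 5.1 Bounds for the D&L problem (I)

Theorem 1.2(a) and (R2) give $\delta^*\le r_w(r_w+1)/4+2$ whenever $r_w\ge n_0$. They also bound $\delta^*$ by a constant when $r_w\le n_0$. Hence every graph of sufficiently large degeneracy satisfies
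$$2\sqrt{\delta^*(G)-2}-\tfrac12\ \le\ r_w(G)\ \le\ \delta^*(G)+1.$$
This is the counterpart of (1.1) for problem (I), and both bounds are computable in polynomial time. The coefficient $2$ is optimal, even if $\delta^*$ is replaced by $\kappa^*$, because $r_w(K_{m,m})\le\lceil2\sqrt m\rceil$ by [3].

For $n\ge n_0$, every integer from $n$ to $\lceil N/2\rceil+2$ is the Gaussian rank of a graph with $r_w=n$. To see this, take the disjoint union of $K_n$ and the graph of Section 4.2, and delete the vertices of the latter one at a time. The weak rank stays equal to $n$, and by [1] each deletion lowers $r$ by at most one.

### 5.2 Globally rigid subgraphs of dense graphs

Let $\rho$ be the number of non-loop edges of $G$ divided by $|V|$. Let $\mathrm{grn}^*(G)$ be the largest $k$ for which some subgraph on at least $k+2$ vertices is globally rigid in $\mathbb R^k$. Garamvölgyi and Jordán [7] and Villányi [14, Theorem 6.1] obtained $\mathrm{grn}^*(G)\ge\lfloor\sqrt{\rho/6}\rfloor$.

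**Corollary 5.1.** *As $\rho\to\infty$, we have $\mathrm{grn}^*(G)\ge(1-o(1))\sqrt{8\rho}$, and the constant $8$ is best possible.*

*Proof.* Let $G$ be as at the start of Section 4.1. From $\varphi(V)\ge0$ we get $\sum_{S\text{ big}}|S|\le|V|/(1-D/\sigma)$. By (4.1), $|S||S^*|\le(|S|+|S^*|)N/4$. Adding the uncovered edges by Corollary 3.3 gives $\rho\le n^2/8+O(n^{3/2})$. This proves the bound. By (R2), the graphs $K_{m,m}$ show that it is sharp. ∎

## Appendix A

*Proof of Lemma 2.2.* (a) The map sending $X'$ to the entries of $X'X'^\top$ on $E(H)$ has constant rank near $X$. Its local fiber through $X$ is thus a manifold whose tangent vectors at $X$ are the motions. Along this fiber the differential has constant image, namely the tangent space of the local image of the map. A stress $\Omega$ at $X$ annihilates this space, so $\Omega X'=0$ along the fiber. Differentiating gives $\Omega m=0$ for every motion $m$.

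(b) Since $\omega$ is orthogonal to the columns of $X$, we have $|Y|>D$. For any configuration $Z$, let $\mathcal W_Y(Z)$ be the restriction of $\mathcal W(Z)$ to $Y$. We use three properties.

* Appending a column can only enlarge $\mathcal W_Y$, and permuting columns leaves it unchanged.
* $\mathcal W(\Delta Z)=\Delta\mathcal W(Z)$ for every invertible diagonal matrix $\Delta$.
* Call $Z\in\mathbb R^{V(H)\times a}$ *typical* if (2.1) has maximum rank and, subject to this, $\mathcal W_Y(Z)$ has maximum dimension $u_a$. Typical configurations form an open set on which $\mathcal W_Y$ is continuous. This set contains every configuration with algebraically independent entries.

Let $X_a$ consist of the first $a$ columns of $X$. For $a\le D$ we have $\omega\perp\mathcal W_Y(X_a)$, so $u_a<|Y|$. This proper subspace is defined over $\mathbb Q(X_a)$, so it misses the restriction of the next column. Hence $u_{a+1}\ge u_a+1$ for $a<D$.

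If each of the $s$ steps from $d$ to $D$ added at least two, then $u_D\ge d+2s\ge|Y|$, which is false. So we can fix $a$ with $d\le a<D$ and
$$u_{a+1}=u_a+1,\qquad u_a\le|Y|-2.$$

*Claim.* Let $Z,Z'$ be typical with $a$ columns, where $Z'$ arises from $Z$ by replacing one column with $z$. If $\omega\perp\mathcal W_Y(Z)$ and $\omega\perp z$, then $\omega\perp\mathcal W_Y(Z')$.

Whenever $[Z\ z]$ has algebraically independent entries, the choice of $a$ gives
$$\mathcal W_Y(Z')\subseteq\mathcal W_Y([Z\ z])=\mathcal W_Y(Z)+\mathbb Rz_Y.$$
By density and continuity, the inclusion $\mathcal W_Y(Z')\subseteq\mathcal W_Y(Z)+\mathbb Rz_Y$ holds for all typical $Z,Z'$ with $z_Y\notin\mathcal W_Y(Z)$. This proves the claim in that case. If $z_Y\in\mathcal W_Y(Z)$, use $u_a\le|Y|-2$ to choose $\eta\perp\omega$ with $\eta_Y\notin\mathcal W_Y(Z)$. Apply the first case to $z+\varepsilon\eta$ and let $\varepsilon\to0$. The claim follows.

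Now let $\omega'$ be near $\omega$, supported in $Y$, and orthogonal to the columns of $X_a$. Since $\omega$ has no zero on $Y$, we can write $\omega'=\Delta\omega$ with $\Delta$ diagonal and near the identity. The columns of $\Delta X_a$ are orthogonal to $\omega$. Pass from $X_a$ to $\Delta X_a$ one column at a time. All intermediate configurations are typical, so the claim gives $\omega\perp\mathcal W(\Delta X_a)$. Equivalently, $\omega'\perp\mathcal W(X_a)$.

Such vectors $\omega'$ span the space $C(Y)$ in dimension $a$. Hence $u_a=a$, and so $u_d\le u_a-(a-d)=d$. Thus $\mathcal W_Y(X_d)$ is spanned by the restricted columns of $X_d$, which says that $Y$ is linear. ∎

## Appendix B

**Lemma B.1.** *Let $Q\mapsto Q^*$ be an involution of a finite set $\mathcal Q$, and let $\mathcal Z\subseteq(\mathbb R^D)^{\mathcal Q}$ be a subspace. Consider the tuples $(A_Q)$ of $D\times D$ matrices such that $A_{Q^*}=-A_Q^\top$ and, for each $i$, the tuple of $i$th rows lies in $\mathcal Z$. They form a space of dimension at most $\frac{D+1}2\dim\mathcal Z$.*

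*Proof.* For $I\subseteq[D]$, let $\mathcal Z_I$ consist of the tuples in $\mathcal Z$ whose vectors are all supported in $I$. The maps $(y_Q)\mapsto(y_Q(i))_Q$, for $i\in I$, are jointly injective on $\mathcal Z_I$. If $I$ is nonempty, one of them therefore has rank at least $\dim\mathcal Z_I/|I|$, and its kernel is $\mathcal Z_{I\setminus\{i\}}$. So we may order the coordinates to have $\dim\mathcal Z_{[a]}\le\frac aD\dim\mathcal Z$ for all $a$.

If rows $a+1,\dots,D$ of all the matrices vanish, then so do the corresponding columns. The tuple of $a$th rows then lies in $\mathcal Z_{[a]}$. The dimension is consequently at most $\sum_{a=1}^D\dim\mathcal Z_{[a]}\le\frac{D+1}2\dim\mathcal Z$. ∎
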